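\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Fr}{{\cal F}_{op}^{\,r}}
\newcommand{\Fcp}{{\cal F}_{op}^{\,cp}}
\newcommand{\one}{{\bf 1}}
\newcommand{\B}{{\cal B}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Dynamical Uncertainty Principle\\ for Commuting Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a faithful $n\times n$ density matrix, not maximally mixed, and let $I_\rho^f$ be the skew information of a regular operator monotone function $f$. The dynamical uncertainty principle states that $\det\{\Cov_\rho(A_h,A_j)\}\geq\det\{I_\rho^f(A_h,A_j)\}$. Unlike Robertson's inequality, it has content when $A_1,\dots,A_N$ commute.

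For commuting observables we study the inequality
$$
\det\{\Cov_\rho(A_h,A_j)\}\geq\left(\frac{N}{Q_f(\rho)}\right)^{N}\det\{I_\rho^f(A_h,A_j)\},
$$
where $Q_f(\rho)<n-1$ is the total skew information. We prove that it holds in general if and only if the mean $m_{\tilde f}$ is a positive semidefinite kernel, as it is for the SLD and Wigner--Yanase metrics. For such $f$ and for complete sets of observables ($N=n-1$), the constant is optimal in \emph{every} state up to a factor $\min\{5,\sqrt e+O(1/n)\}$, and $\sqrt e$ cannot be lowered. In a state with two distinct eigenvalues it is exactly optimal if and only if a corresponding equiangular tight frame exists. For arbitrary regular $f$ we find the exponential growth rate of the best constant for $N=n-1$, along states with finitely many fixed spectral levels.

\smallskip
\noindent 2020 {\sl Mathematics Subject Classification.} Primary 81P17, 15A45; Secondary 42C15, 62B10.

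\noindent {\sl Key words and phrases.} Generalized variance, quantum Fisher information, commuting observables, complete positivity, equiangular tight frames.
\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_N$ be commuting self-adjoint $n\times n$ matrices and let $\rho$ be a faithful state. A measurement in a common eigenbasis turns the $A_h$ into ordinary random variables, whose generalized variance is $\det\{\Cov_\rho(A_h,A_j)\}$. At most $n-1$ of them can be linearly independent modulo constants, and in the extreme case we speak of a \emph{complete} set.

Robertson's inequality \cite{Rob} bounds the generalized variance through the commutators $[A_h,A_j]$, so it gives zero here. On the other hand, Gibilisco, Imparato and Isola \cite{GII} and Andai \cite{And} proved that arbitrary observables satisfy the \emph{dynamical uncertainty principle}
\begin{equation}\label{dup}
\det\{\Cov_\rho(A_h,A_j)\}\geq\det\{I^f_\rho(A_h,A_j)\}.
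\end{equation}
Here $I^f_\rho(A,B):=\frac{f(0)}2\langle i[\rho,A],i[\rho,B]\rangle_{\rho,f}$, and $\langle\cdot,\cdot\rangle_{\rho,f}$ is a quantum Fisher information. Commuting observables are invoked in \cite[Section 6]{GII} to separate (\ref{dup}) from Robertson's bound. We ask how far (\ref{dup}) can be improved in just this case.

Let $Q_f(\rho)$ be the trace of the quadratic form $I^f_\rho$. It lies strictly between $0$ and $n-1$ unless $\rho$ is maximally mixed, a case we exclude. We characterize the functions $f$ for which all commuting observables, in all such states, satisfy
\begin{equation}\label{new}
\det\{\Cov_\rho(A_h,A_j)\}\geq\left(\frac{N}{Q_f(\rho)}\right)^{N}\det\{I^f_\rho(A_h,A_j)\}.
\end{equation}
They include the Wigner--Yanase function and the SLD function, for which (\ref{dup}) is strongest. Inequality (\ref{new}) improves (\ref{dup}) when $N>Q_f(\rho)$, hence for all complete sets, and the gain can be exponential in $n$.

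Our main result is that almost no further improvement is possible. For these $f$ and for $N=n-1$, in each state the best constant exceeds the one in (\ref{new}) by a factor of at most $5$. The worst value of this factor tends to exactly $\sqrt e$ as $n\to\infty$. These factors refer to the whole determinant, not to each observable. Whether the factor equals $1$ is a question about equiangular lines, which contains the existence problem for SIC-POVMs. For the remaining $f$ we obtain the exponential rate of the best constant, along states with finitely many fixed spectral levels.

Short proofs of (\ref{dup}) were found by Audenaert, Cai and Hansen \cite{ACH} and by Gibilisco, Hiai and Petz \cite{GHP}. Other covariances, and remainders depending on the observables, are treated in \cite{GHP,LA}. The closest work we know is that of Yamashita, Mayumi and Kimura \cite{YMK} and of Kimura \cite{Kim}, who found the best constant in a fixed state for $N=1$. Its $N$-th power may be inserted in (\ref{dup}). For complete commuting sets the constant in (\ref{new}) is never smaller than that power, and it can be exponentially larger.

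Sections \ref{prel} and \ref{meas} contain the notation and the reduction to a problem about orthonormal bases. The results are stated in Section \ref{res} and proved in Section \ref{proofs}. Section \ref{rel} compares them with the bounds for arbitrary observables. Two auxiliary lemmas are left to Sections \ref{appA} and \ref{appB}.

\section{Matrix means and total skew information}\label{prel}

We follow the notation of \cite{GII}. Thus $M_{n,sa}$ is the space of self-adjoint matrices and ${\cal D}_n^1$ is the set of faithful states. We write $\one$ for the identity and $\|\cdot\|$ for the Hilbert--Schmidt or Euclidean norm. Put $A_0:=A-\Tr(\rho A)\one$ and $\Cov_\rho(A,B):={\rm Re}\Tr(\rho A_0B_0)$. \emph{Throughout, $n\geq2$, $\rho\in{\cal D}_n^1$ and $\rho\neq\one/n$.}

The class $\Fr$ of regular functions consists of the operator monotone $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$, $f(x)=xf(1/x)$ and $f(0):=\lim_{x\to0}f(x)>0$. With $m_f(x,y):=yf(x/y)$, the quantum Fisher information \cite{Petz} is $\langle A,B\rangle_{\rho,f}=\Tr(A\,m_f(L_\rho,R_\rho)^{-1}(B))$, where $L_\rho,R_\rho$ are left and right multiplication by $\rho$. The function
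$$
\tilde f(x):=\frac12\left[(x+1)-(x-1)^2\frac{f(0)}{f(x)}\right]
$$
is strictly positive and operator monotone, and $\tilde f(0)=0$ \cite{GII2}. Set
$$
m(x,y):=m_{\tilde f}(x,y),\qquad c(x,y):=\frac{x+y}2-m(x,y)=\frac{f(0)(x-y)^2}{2m_f(x,y)}.
$$
Both functions are symmetric and homogeneous of degree one. Let $\varphi_k$ be orthonormal eigenvectors of $\rho$, with eigenvalues $\lambda_k$. In this basis
\begin{equation}\label{spec}
I^f_\rho(A,B)=\sum_{k,l}c(\lambda_k,\lambda_l)\overline{A_{kl}}B_{kl}.
\end{equation}
The quantity $I_\rho^f(A):=I_\rho^f(A,A)$ is Hansen's metric adjusted skew information \cite{Han}.

\begin{definition}
The \emph{total skew information} (see \cite{Luo,Cai}) is
$$
Q_f(\rho):=\sum_{k,l}c(\lambda_k,\lambda_l)=n-\sum_{k,l}m(\lambda_k,\lambda_l).
$$
\end{definition}

Since $m>0$ and $m(x,x)=x$, one has $0<Q_f(\rho)<n-1$.

\begin{definition}
$\Fcp$ is the set of $f\in\Fr$ such that the matrix $\{m_{\tilde f}(a_k,a_l)\}$ is positive semidefinite for every finite family of positive numbers $a_k$.
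\end{definition}

Equivalently, the Schur multiplier $m_{\tilde f}(L_\rho,R_\rho)$ is always completely positive. Means with this property are studied by Hiai, Kosaki, Petz and Ruskai \cite{HKPR}.

\begin{example}
For $f_{SLD}(x)=(1+x)/2$ and $f_{WY}(x)=(1+\sqrt x)^2/4$ the mean $m$ is, respectively,
$$
\frac{2xy}{x+y}=2\int_0^\infty xe^{-tx}\,ye^{-ty}\,dt\qquad\hbox{and}\qquad\sqrt{xy}.
$$
Both functions therefore belong to $\Fcp$. In the second case $Q_f(\rho)=n-(\Tr\sqrt\rho)^2$. The Wigner--Yanase--Dyson functions with $0<\beta<1/2$ do not belong to $\Fcp$, because their mean $m(x,y)=(x^\beta y^{1-\beta}+x^{1-\beta}y^\beta)/2$ exceeds $\sqrt{xy}$ for $x\neq y$.
\end{example}

\begin{definition}
$K_f(\rho)$ is the supremum of the constants $K$ such that
$$
\det\{\Cov_\rho(A_h,A_j)\}\geq K\det\{I^f_\rho(A_h,A_j)\}
$$
for all commuting $A_1,\dots,A_{n-1}\in M_{n,sa}$. Its ratio to the constant in (\ref{new}) is
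$$
\Delta_f(\rho):=K_f(\rho)\left(\frac{Q_f(\rho)}{n-1}\right)^{n-1}.
$$
\end{definition}

\section{The operator $T$ and its properties}\label{meas}

Fix $f\in\Fr$. Let $\B$ be an orthonormal basis of ${\mathbb C}^n$, with rank-one projections $P_1,\dots,P_n$ and probabilities $p_j:=\Tr(\rho P_j)>0$. On the real span $V$ of the $P_j$ consider the scalar product $(A,B):=\Tr(\rho AB)$. The $P_j/\sqrt{p_j}$ form an orthonormal basis of $V$. Define a positive semidefinite operator $T$ on $V$ by
$$
(A,TB)=I_\rho^f(A,B).
$$
Then $T\one=0$. The orthogonal complement $V_0$ of $\one$ consists of the centered observables, and on $V_0$ the scalar product is $\Cov_\rho$. Put
$$
R(\B):=\det(T|_{V_0}).
$$

\begin{proposition}\label{red}
For all $A_1,\dots,A_N\in V$,
\begin{equation}\label{amgm}
\det\{I_\rho^f(A_h,A_j)\}\leq\left(\frac{\Tr T}{N}\right)^N\det\{\Cov_\rho(A_h,A_j)\}.
\end{equation}
Moreover $K_f(\rho)^{-1}=\max_\B R(\B)$, and for every index $j_0$
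\begin{equation}\label{minor}
R(\B)=\frac{\det\{I_\rho^f(P_h,P_j)\}_{h,j\neq j_0}}{p_1\cdots p_n}.
\end{equation}
\end{proposition}

\begin{proof}
If the $(A_h)_0$ are linearly dependent, both determinants vanish. Otherwise their ratio is the determinant of the compression of $T$ to the span of the $(A_h)_0$. The trace of this compression is at most $\Tr T$, so the arithmetic-geometric mean inequality gives (\ref{amgm}).

For $N=n-1$ the ratio is $R(\B)$. Every commuting family is diagonal in some basis, and $R$ is continuous on the compact set of bases. This gives the formula for $K_f(\rho)$. Finally, (\ref{minor}) follows from $\det\{p_h\delta_{hj}-p_hp_j\}_{h,j\neq j_0}=p_1\cdots p_n$.
\end{proof}

\begin{proposition}\label{trace}
If $f\in\Fcp$, then for every basis
$$
\Tr T=\sum_j\frac{I_\rho^f(P_j)}{p_j}\leq Q_f(\rho).
$$
For $f=f_{WY}$ equality holds if and only if $\Tr(\sqrt\rho P_j)/p_j$ is independent of $j$.
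\end{proposition}

\begin{proof}
Let $M:=\{m(\lambda_k,\lambda_l)\}$, and let $x_j$ be the probability vector with entries $\langle\varphi_k,P_j\varphi_k\rangle$. By (\ref{spec}), $I_\rho^f(P_j)=p_j-\|M^{1/2}x_j\|^2$. Since $\sum_jp_j=1$ and $\sum_jx_j=(1,\dots,1)$, the Cauchy--Schwarz inequality gives
$$
\sum_j\frac{\|M^{1/2}x_j\|^2}{p_j}\geq\Big\|\sum_jM^{1/2}x_j\Big\|^2=\sum_{k,l}M_{kl}.
$$
Equality means that $M^{1/2}x_j/p_j$ is independent of $j$. For $M_{kl}=\sqrt{\lambda_k\lambda_l}$ this is the stated condition.
\end{proof}

\begin{remark}
For $f_{WY}$ the numerator of (\ref{minor}) is a weighted count of spanning trees, and (\ref{amgm}) is the argument used by Grimmett \cite{Gri} to bound such counts. Proposition \ref{trace} is a weighted relative of the known formula $\max_\B\sum_jI^f_\rho(P_j)=Q_f(\rho)/n$ for the maximal Wigner--Yanase coherence (see \cite{LS}).
\end{remark}

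Label the eigenvectors of $\rho$ by $\Z_n$, in any order. The corresponding \emph{Fourier basis} consists of the vectors $n^{-1/2}\sum_ke^{2\pi ijk/n}\varphi_k$, $j\in\Z_n$.

\begin{proposition}\label{fourier}
In a Fourier basis $p_j=1/n$, and the eigenvalues of $T|_{V_0}$ are
$$
\mu_g=\sum_{k\in\Z_n}c(\lambda_k,\lambda_{k+g}),\qquad g\in\Z_n\setminus\{0\}.
$$
In particular $\mu_g=\mu_{-g}$ and $\sum_{g\neq0}\mu_g=Q_f(\rho)$.
\end{proposition}

\begin{proof}
The value of $p_j$ is immediate. The shift $W\varphi_k:=\varphi_{k+1}$ is diagonal in the Fourier basis, and its powers form an orthonormal basis of the complexification of $V$. In the eigenbasis of $\rho$ different powers have disjoint supports. Hence they diagonalize the sesquilinear form (\ref{spec}), whose value at $(W^g,W^g)$ is $\mu_g$.
\end{proof}

\section{Volume theorems for commuting observables}\label{res}

\begin{theorem}\label{main}
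For $f\in\Fr$ the following conditions are equivalent:

(i) $f\in\Fcp$;

(ii) inequality (\ref{new}) holds for all $n,N,\rho$ and all commuting $A_1,\dots,A_N\in M_{n,sa}$;

(iii) $\Delta_f(\rho)\geq1$ for all $n$ and $\rho$.
\end{theorem}

\begin{theorem}\label{opt}
There is an absolute constant $C$ such that, for all $f\in\Fcp$, $n$ and $\rho$,
$$
1\leq\Delta_f(\rho)\leq\min\Big\{5,\ \sqrt e+\frac Cn\Big\}.
$$
For each $f\in\Fcp$ one has $\min_\rho\Delta_f(\rho)=1$ in every dimension, and
$$
\lim_{n\to\infty}\ \sup_\rho\Delta_f(\rho)=\sqrt e .
$$
\end{theorem}

Unit vectors $v_1,\dots,v_n\in{\mathbb C}^r$ are \emph{equiangular} if $|\langle v_h,v_j\rangle|$ is the same for all $h\neq j$. They form an \emph{equiangular tight frame} if also $\sum_jv_jv_j^\dagger=\frac nr\one$ (see \cite{SH}).

\begin{theorem}\label{equal}
(i) $\Delta_{f_{WY}}(\rho)=1$ if and only if $\sqrt\rho$ is unitarily equivalent to a multiple of the Gram matrix of $n$ equiangular unit vectors.

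(ii) Suppose that $\rho$ has two distinct eigenvalues, with multiplicities $r$ and $n-r$. Then $\Delta_f(\rho)$ is the same for all $f\in\Fr$. It equals $1$ if and only if there is an equiangular tight frame of $n$ vectors in ${\mathbb C}^r$.
\end{theorem}

For $n=r^2$ the condition in (ii) is the existence of a symmetric informationally complete POVM in dimension $r$ \cite{RBSC}.

To treat all regular $f$, fix distinct positive numbers $a_1,\dots,a_d$, $d\geq2$. For probability vectors $x,\nu\in{\mathbb R}^d$ put
$$
F(x):=\frac{\sum_{k,l}c(a_k,a_l)x_kx_l}{\sum_ka_kx_k},\qquad
\Phi(\nu):=\sup\sum_\alpha w_\alpha\log F(\xi^\alpha).
$$
The supremum is over all finite convex combinations $\nu=\sum_\alpha w_\alpha\xi^\alpha$ of probability vectors, with $w_\alpha>0$. Thus $\Phi$ is the concave envelope of $\log F$. In the interior of the simplex $0<F\leq1$, so $\Phi$ is finite and continuous there.

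\begin{theorem}\label{rate}
Let $f\in\Fr$. Let $\rho_n=D_n/\Tr D_n$, where $D_n\in M_{n,sa}$ has spectrum $\{a_1,\dots,a_d\}$ and $a_k$ has multiplicity $n\nu_k+o(n)$, with all $\nu_k>0$. Then
$$
\lim_{n\to\infty}\frac1n\log K_f(\rho_n)=-\Phi(\nu).
$$
\end{theorem}

\section{Proof of the main results}\label{proofs}

The proofs of Theorems \ref{equal} and \ref{rate} do not depend on the other two theorems, so we may use them in advance.

\begin{proof}[Proof of Theorem \ref{main}]
Propositions \ref{red} and \ref{trace} show that (i) implies (ii), and (iii) is the case $N=n-1$ of (ii). Suppose that $f\notin\Fcp$. Lemma \ref{nonconc} gives levels $a_k$ and a strictly positive $\nu$ with $\Phi(\nu)>\log F(\nu)$. The states of Theorem \ref{rate} satisfy $Q_f(\rho_n)/n\to F(\nu)$. Therefore
$$
\frac1n\log\Delta_f(\rho_n)\longrightarrow\log F(\nu)-\Phi(\nu)<0,
$$
and (iii) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
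The lower bound is part of Theorem \ref{main}. It is attained by Theorem \ref{equal}(ii) with $r=1$.

\smallskip
{\sl Step 1: a random Fourier basis.} Label the eigenvectors through a uniformly random bijection $\sigma:\Z_n\to\{1,\dots,n\}$. With $\mu_g$ as in Proposition \ref{fourier}, set
$$
z_g:=1-\frac{(n-1)\mu_g}{Q_f(\rho)}\qquad(g\neq0).
$$
Then $z_g=z_{-g}$ and $\sum_{g\neq0}z_g=0$. For every $\sigma$ such that all $z_g<1$, Proposition \ref{red} gives
\begin{equation}\label{psi}
\log\Delta_f(\rho)\leq\sum_{g\neq0}\psi(z_g),\qquad\psi(z):=-\log(1-z)-z.
\end{equation}
For $n\leq3$ all $z_g$ vanish, so assume $n\geq4$.

Since $f\in\Fcp$, there are real vectors $u^\alpha$ with $m(\lambda_k,\lambda_l)=\sum_\alpha u_k^\alpha u_l^\alpha$. As $m(x,x)=x$, this gives $c(\lambda_k,\lambda_l)=\frac12\sum_\alpha(u_k^\alpha-u_l^\alpha)^2$. Discard the constant vectors, and center and normalize the others. We obtain
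$$
c(\lambda_k,\lambda_l)=\frac12\sum_\alpha w_\alpha(s_k^\alpha-s_l^\alpha)^2,
\qquad w_\alpha>0,\quad\sum_ks_k^\alpha=0,\quad\|s^\alpha\|=1.
$$
For a centered unit vector $s\in{\mathbb R}^n$ define
\begin{equation}\label{zs}
Y_g(s):=\sum_{k\in\Z_n}s_{\sigma(k)}s_{\sigma(k+g)},\qquad
z_g(s):=\frac{1+(n-1)Y_g(s)}n.
\end{equation}
Then $\mu_g=\sum_\alpha w_\alpha(1-Y_g(s^\alpha))$ and $Q_f(\rho)=n\sum_\alpha w_\alpha$. Hence $z_g$ is a convex combination of the $z_g(s^\alpha)$, with weights that depend neither on $g$ nor on $\sigma$. The functions $z^2$ and
$$
\Psi(z):=\frac{z^2}2+\frac{z^3}3+z^4
$$
are nonnegative and convex. Consequently the bounds of Lemma \ref{mom} hold with $z_g$ in place of $z_g(s)$.

\smallskip
{\sl Step 2: the bound $5$.} Let $X:=\sum_{2g\neq0}z_g^2+2z_{n/2}^2$, the last term being absent for odd $n$. By Lemma \ref{mom}(i), $\E X<1$ for odd $n$, while for even $n$
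$$
\E X\leq\frac{(n-2)^2}{n^2}+\frac4n=1+\frac4{n^2}\leq\frac54.
$$
Choose $\sigma$ with $X\leq5/4$. Because $z_g=z_{-g}$, we have $2z_g^2\leq X$ for every $g$, so $z_g<4/5$. The function $\psi(z)/z^2=\int_0^1t(1-tz)^{-1}dt$ is increasing. Thus (\ref{psi}) gives
$$
\log\Delta_f(\rho)\leq\frac54\cdot\frac{25}{16}\Big(\log5-\frac45\Big)<1.59<\log5 .
$$

\smallskip
{\sl Step 3: the bound $\sqrt e+C/n$.} By Lemma \ref{mom}(ii), some $\sigma$ satisfies $\sum_{g\neq0}\Psi(z_g)\leq\frac12+C_0/n$. Suppose $n\geq5C_0$. Since $\Psi(3/4)=189/256>0.7$, all $z_g<3/4$. From
$$
\Psi'(z)-\psi'(z)=z^3\Big(4-\frac1{1-z}\Big),\qquad\Psi(0)=\psi(0),
$$
we see that $\psi\leq\Psi$ on $(-\infty,3/4]$. Hence $\Delta_f(\rho)\leq\exp(\frac12+C_0/n)$. Step 2 covers the smaller $n$, if $C$ is large enough.

\smallskip
{\sl Step 4: $\sqrt e$ cannot be lowered.} We use a dimension count of the kind behind the Welch bounds \cite{Wel}. Let $r\geq2$, $n>r^2$ and $\rho=aP+b(\one-P)$, where $P$ is a projection of rank $r$ and $a>b>0$. Fix any basis $\B$. For $A\in V$,
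$$
(A,A)-(A,TA)=\sum_{k,l}m(\lambda_k,\lambda_l)|A_{kl}|^2\geq a\|PAP\|^2=:(A,SA).
$$
The positive semidefinite operator $S$ on $V$ has rank at most $r^2$. By Cauchy--Schwarz,
$$
\Tr S=a\sum_j\frac{(\Tr PP_j)^2}{p_j}\geq ar^2 .
$$
Let $1\geq\theta_1\geq\dots\geq\theta_{n-1}\geq0$ be the eigenvalues of ${\rm id}-T$, where the initial $1$ belongs to the eigenvector $\one$. As ${\rm id}-T\geq S$, we get $1+\theta_1+\dots+\theta_{r^2-1}\geq ar^2$. Therefore
$$
R(\B)\leq\prod_{j=1}^{r^2-1}(1-\theta_j)\leq\left(\frac{r^2(1-a)}{r^2-1}\right)^{r^2-1}.
$$
This bound is independent of $\B$. As $b\to0$ we have $a\to1/r$ and $Q_f(\rho)=2r(n-r)c(a,b)\to n-r$. Thus
$$
\sup_\rho\Delta_f(\rho)\geq\Big(1+\frac1r\Big)^{r^2-1}\Big(1-\frac{r-1}{n-1}\Big)^{n-1}.
$$
As $n\to\infty$, the logarithm of the right side tends to $(r^2-1)\log(1+1/r)-(r-1)=\frac12+O(1/r)$. Now let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equal}]
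(i) Let $f=f_{WY}$, $\gamma:=Q_f(\rho)/(n-1)<1$ and $t:=\Tr\sqrt\rho>1$. By Propositions \ref{red} and \ref{trace}, $\Delta_f(\rho)=1$ if and only if in some basis $\Tr T=Q_f(\rho)$ and $T|_{V_0}$ is scalar. If $G$ is the matrix of $\sqrt\rho$ in a basis, then
$$
I_\rho^f(P_h,P_j)=p_h\delta_{hj}-|G_{hj}|^2,\qquad\Cov_\rho(P_h,P_j)=p_h\delta_{hj}-p_hp_j.
$$
Suppose that the two conditions hold. Then $G_{jj}=tp_j$, and $I_\rho^f=\gamma\Cov_\rho$ on $V$. The diagonal entries give $(t^2-\gamma)p_j=1-\gamma$, so $p_j=1/n$. Hence $G_{jj}=t/n$ and $|G_{hj}|^2=\gamma/n^2$ for $h\neq j$. So $nG/t$ is the Gram matrix of equiangular unit vectors.

Conversely, let $G$ have constant diagonal and off-diagonal entries of constant modulus. Then $p_j=\sum_h|G_{hj}|^2$ is constant, so equality holds in Proposition \ref{trace}. The two displayed matrices have zero row sums and constant off-diagonal entries. They are therefore proportional, and $T|_{V_0}$ is scalar.

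(ii) For $\rho=aP+b(\one-P)$, formula (\ref{spec}) gives
$$
\frac{I_\rho^f(A)}{Q_f(\rho)}=\frac{\|PA(\one-P)\|^2}{r(n-r)}.
$$
So $\Delta_f(\rho)$ does not depend on $f$. Apply (i) to $\sqrt\rho=\sqrt b\,\one+(\sqrt a-\sqrt b)P$. The condition is that in some basis $P$ has constant diagonal and off-diagonal entries of constant modulus. The matrices $\frac nrP$ of this kind are exactly the Gram matrices of equiangular tight frames of $n$ vectors in ${\mathbb C}^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
{\sl Step 1: the upper bound for $R$.} Let $E_k$ be the spectral projections of $D_n$. Given $\B$, put $x_j:=(\Tr P_jE_k)_{k\leq d}$. By (\ref{spec}), $I^f_{\rho_n}(P_j)=p_jF(x_j)$. Choose $j_0$ with $p_{j_0}\geq1/n$, and let $\nu'$ be the average of the $x_j$ with $j\neq j_0$. Formula (\ref{minor}) and Hadamard's inequality give
$$
R(\B)\leq n\prod_{j\neq j_0}F(x_j)\leq n\,e^{(n-1)\Phi(\nu')}.
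$$
Since $\nu'\to\nu$ uniformly in $\B$, we obtain $\limsup\frac1n\log\max_\B R(\B)\leq\Phi(\nu)$.

\smallskip
{\sl Step 2: Fourier bases in blocks.} Fix a decomposition $\nu=\sum_{\alpha=1}^Lw_\alpha\xi^\alpha$ with all $F(\xi^\alpha)>0$. Constants below may depend on it, on $f$ and on the levels, but not on $n$. Write $n=\sum_\alpha n_\alpha$ with $n_\alpha/n\to w_\alpha$. Give the points $j\in\Z_{n_\alpha}$ independent labels $b_j^\alpha\in\{a_1,\dots,a_d\}$ with law $\xi^\alpha$.

Recall the bounded differences inequality \cite{McD}. If changing one of $\ell$ independent variables changes a function $Z$ by at most $\kappa$, then $|Z-\E Z|\geq t$ has probability at most $2\exp(-2t^2/(\ell\kappa^2))$. Take $\kappa=O(1/n)$, $t=n^{-1/3}$ and a union bound. We find labels whose frequencies in block $\alpha$ are $\xi^\alpha+o(1)$ and for which
$$
\frac1{n_\alpha}\sum_jc(b_j^\alpha,b_{j+g}^\alpha)=\sum_{k,l}c(a_k,a_l)\xi_k^\alpha\xi_l^\alpha+o(1)
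$$
uniformly in $g\neq0$. By changing $o(n)$ labels we keep these properties and obtain exactly the multiplicities of $D_n$.

Distribute the eigenvectors of $D_n$ according to the labels, and let $\{v_j^\alpha\}$ be the Fourier basis of block $\alpha$. Apply Proposition \ref{fourier} to the normalized restriction of $\rho_n$ to this block. All its eigenvalues $\mu_g$ are $F(\xi^\alpha)+o(1)$, uniformly. Their product $R_\alpha$ therefore satisfies
\begin{equation}\label{Ra}
\frac1n\log R_\alpha\longrightarrow w_\alpha\log F(\xi^\alpha).
\end{equation}

\smallskip
{\sl Step 3: joining the blocks.} The block projections commute with $\rho_n$, so for $L>1$ the union of these bases has $R=0$. To repair this, replace $v_0^1,\dots,v_0^L$ by
$$
u_\beta:=L^{-1/2}\sum_\alpha e^{2\pi i\alpha\beta/L}v_0^\alpha,\qquad\beta=1,\dots,L,
$$
and call the new basis $\B$. Let $J$ be the matrix $\{I^f_{\rho_n}(P_h,P_j)\}$ for $\B$, with the row and column of $u_L$ removed. We claim that its least eigenvalue is at least a positive constant times $n^{-6}$.

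On the finite set of levels, $c(a_k,a_l)$ is comparable to $(a_k-a_l)^2$. Hence in any basis, up to positive constant factors,
\begin{equation}\label{dir}
I^f_{\rho_n}\Big(\sum_jt_jP_j\Big)\asymp\frac1n\sum_{h,j}|(D_n)_{hj}|^2(t_h-t_j)^2 .
\end{equation}
Let $A$ be the projection onto the span of a nonempty proper subset of the Fourier basis of block $\alpha$. Its variance in the state of the block is at least $1/(2n_\alpha)$. The $\mu_g$ and the weight of the block are bounded below, so $I^f_{\rho_n}(A)\geq{\rm const}/n$. By (\ref{dir}), some pair across this cut has $|(D_n)_{hj}|^2\geq\delta/n^2$, with a constant $\delta>0$. Such pairs therefore form a connected graph on each block.

For $j\neq0$ we have $|\langle u_\beta,D_nv_j^\alpha\rangle|^2=|\langle v_0^\alpha,D_nv_j^\alpha\rangle|^2/L$. Join two vectors of $\B$ when $|(D_n)_{hj}|^2\geq\delta/(Ln^2)$. Every former neighbour of a vector $v_0^\alpha$ is now joined to all the $u_\beta$, so this graph is connected. If $(t_j)$ vanishes at $u_L$, then some edge has $|t_h-t_j|\geq\max|t_j|/n$. The form (\ref{dir}) is then at least ${\rm const}\cdot n^{-5}\max t_j^2$, which proves the claim.

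Let $J_0$ be the principal submatrix of $J$ given by the unchanged vectors, and let $\Pi$ be the product of their probabilities. The matrix $J_0$ is block diagonal. Applying (\ref{minor}) in each block and using homogeneity, we get $\det J_0=\Pi\prod_\alpha(R_\alpha/n_\alpha)$. By interlacing, $\det J\geq\lambda_{\min}(J)^{L-1}\det J_0$. The probabilities of the $u_\beta$ are at most $1$, so
$$
R(\B)\geq\frac{\det J}{\Pi}\geq n^{-O(1)}\prod_\alpha R_\alpha .
$$
By (\ref{Ra}), $\liminf\frac1n\log\max_\B R(\B)\geq\sum_\alpha w_\alpha\log F(\xi^\alpha)$. It remains to take the supremum over the decompositions.
\end{proof}

\section{Relation with the bounds for arbitrary observables}\label{rel}

Put $\phi_{kl}:=2c(\lambda_k,\lambda_l)/(\lambda_k+\lambda_l)$. The best constant in $\Var_\rho(A)\geq\kappa I_\rho^f(A)$ is $\kappa_f(\rho)=1/\max\phi_{kl}$ \cite{YMK,Kim}. It follows that (\ref{dup}) holds with the factor $\kappa_f(\rho)^N$, for all observables. Now
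$$
\frac{Q_f(\rho)}{n-1}=\sum_{k\neq l}\frac{\lambda_k+\lambda_l}{2(n-1)}\,\phi_{kl},
$$
and the weights sum to one. For complete commuting sets, (\ref{new}) thus replaces the maximum of the $\phi_{kl}$ by an average.

\begin{example}
Let $n=2r$ and $\rho=aP+b(\one-P)$, with $P$ of rank $r$. The observables that are off-diagonal with respect to $P$ form a space of dimension $2r^2\geq n-1$. On this space $\Cov_\rho=\kappa_f(\rho)I_\rho^f$. So the best constant for $n-1$ arbitrary observables is $\kappa_f(\rho)^{n-1}$, which tends to $1$ as $b\to0$. For commuting observables and any $f\in\Fr$, Theorems \ref{opt} and \ref{equal}(ii) give instead
$$
K_f(\rho)\geq\left(\frac{n-1}{Q_f(\rho)}\right)^{n-1}\longrightarrow\Big(2-\frac2n\Big)^{n-1}>\frac{2^{n-1}}e .
$$
In particular, commutativity cannot be dropped from Theorem \ref{main}.
\end{example}

\begin{remark}
Let $f\in\Fcp$ and $N\leq n-1$. In a basis maximizing $R$, take eigenvectors of $T$ for its $N$ largest eigenvalues. They are commuting observables whose ratio $\det\{I_\rho^f\}/\det\{\Cov_\rho\}$ is at least $K_f(\rho)^{-N/(n-1)}$. So in every state $\rho\neq\one/n$ the right side of (\ref{dup}) can be positive while all the commutators $[A_h,A_j]$ vanish. By Theorem \ref{opt}, the constant in (\ref{new}) is also optimal up to the factor $5((n-1)/N)^N\leq5e^{n-1-N}$. We have not determined the best constant when $N$ is much smaller than $n$.
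\end{remark}

\section{Appendix A: moments of random autocorrelations}\label{appA}

\begin{lemma}\label{mom}
Let $n\geq4$, let $s\in{\mathbb R}^n$ be a unit vector with $\sum_ks_k=0$, and define $z_g(s)$ by (\ref{zs}), with $\sigma$ uniformly random.

(i) $\E z_g(s)^2\leq(n-2)/n^2$ if $2g\neq0$, and $\E z_{n/2}(s)^2\leq2/n$ if $n$ is even.

(ii) $\E\sum_{g\neq0}\Psi(z_g(s))\leq\frac12+C_0/n$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $[d_1,\dots,d_\ell]$ be the sum of $s_{k_1}^{d_1}\cdots s_{k_\ell}^{d_\ell}$ over all ordered tuples of distinct indices. For distinct points $j_1,\dots,j_\ell\in\Z_n$,
\begin{equation}\label{mono}
\E\,s_{\sigma(j_1)}^{d_1}\cdots s_{\sigma(j_\ell)}^{d_\ell}=\frac{[d_1,\dots,d_\ell]}{n(n-1)\cdots(n-\ell+1)}.
\end{equation}
We have $[1]=0$, $[2]=1$, $|[d]|\leq1$ for $d\geq1$, and
$$
[d_1,\dots,d_\ell,d]=[d_1,\dots,d_\ell][d]-\sum_{t=1}^\ell[d_1,\dots,d_t+d,\dots,d_\ell].
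$$
Hence all brackets of total degree at most $8$ are bounded by an absolute constant. With $q:=[4]\geq1/n$ the recursion also gives
$$
[1,1]=-1,\quad[2,2]=1-q,\quad[2,1,1]=2q-1,\quad[1,1,1,1]=3-6q.
$$
We drop $s$ from the notation. Then $\E Y_g=-1/(n-1)$, so $n^2\E z_g^2=(n-1)^2\E Y_g^2-1$.

(i) Regard the $n$ terms of $Y_g$ as edges $\{k,k+g\}$. If $2g\neq0$, these edges are distinct. Each meets two others and is disjoint from the remaining $n-3$. By (\ref{mono}),
$$
\E Y_g^2=\frac{1-q}{n-1}+\frac{2(2q-1)+(3-6q)}{(n-1)(n-2)}=\frac{n-1-nq}{(n-1)(n-2)}\leq\frac1{n-1}.
$$
This is the first bound. If $g=n/2$, the edges form a perfect matching and each occurs twice. Then
$$
\E Y_g^2=\frac{2(1-q)}{n-1}+\frac{3-6q}{(n-1)(n-3)}.
$$
The right side decreases in $q$. Its value at $q=1/n$ gives $n^2\E z_g^2\leq2n-2+2/(n-3)\leq2n$.

(ii) For $t=2,3,4$ expand $Y_g^t$ as a sum over $t$-tuples of edges. Suppose that a tuple spans a graph with $\ell$ vertices and $\kappa$ components. Its contribution to the expectation is $O(n^{-\ell})$ by (\ref{mono}). There are $O(n^\kappa)$ such tuples, because all degrees are at most two. Moreover $\ell-\kappa\geq2$ unless all the edges coincide. Therefore, with absolute implied constants,
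$$
\E Y_g^t=\frac{[t,t]}{n-1}+O(n^{-2})\quad(2g\neq0),\qquad\E Y_{n/2}^t=O(n^{-1}).
$$
The first four moments of $Y_g$ are $O(1/n)$, so the binomial formula gives $\E z_g^t=\E Y_g^t+O(n^{-2})$ for $t=2,3,4$. Summing over $g$,
$$
\E\sum_{g\neq0}\Psi(z_g)=\frac{[2,2]}2+\frac{[3,3]}3+[4,4]+O(1/n).
$$
Now $[t,t]=[t]^2-[2t]$. Jensen's inequality with weights $s_k^2$ gives $[3]^2\leq q$, $[6]\geq q^2$ and $[8]\geq q^3$. The main term is thus at most
$$
\frac{1-q}2+\frac{q-q^2}3+q^2-q^3=\frac12-q\Big(\big(q-\tfrac13\big)^2+\tfrac1{18}\Big)\leq\frac12 .
$$
\end{proof}

\section{Appendix B: the function $\Phi$}\label{appB}

\begin{lemma}\label{nonconc}
If $f\in\Fr\setminus\Fcp$, there are distinct positive levels and a strictly positive probability vector $\nu$ such that $\Phi(\nu)>\log F(\nu)$.
\end{lemma}

\begin{proof}
For levels $a_k$ write $M(x):=\sum_{k,l}m(a_k,a_l)x_kx_l$ and $a(x):=\sum_ka_kx_k$. By assumption there are distinct levels and a real vector $y$ with $M(y)<0$.

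We may suppose $a(y)=0$. Indeed, adjoin a large level $\Lambda$ and give it the coordinate $-a(y)/\Lambda$. The resulting change of $M(y)$ tends to zero as $\Lambda\to\infty$, because $m(\Lambda,\Lambda)/\Lambda^2=1/\Lambda$ and $m(a_k,\Lambda)/\Lambda=\tilde f(a_k/\Lambda)\to0$.

On strictly positive vectors the function $H(x):=M(x)/a(x)$ is positive and homogeneous of degree one. Fix such an $x$, and take $\varepsilon>0$ so small that $x^\pm:=x\pm\varepsilon y$ are strictly positive. Then
$$
H(x^+)+H(x^-)=2H(x)+\frac{2\varepsilon^2M(y)}{a(x)}<H(x^++x^-).
$$
Set
$$
\eta^\pm:=\frac{\tau x^\pm}{H(x^\pm)},\qquad w_\pm:=\frac{H(x^\pm)}{H(x^+)+H(x^-)},\qquad\eta:=w_+\eta^++w_-\eta^-,
$$
where $\tau\in(0,1)$ is so small that the entries of each $\eta^\pm$ sum to less than $1$. Then $H(\eta^\pm)=\tau<H(\eta)$.

Finally adjoin a small level $a_0>0$, and use its coordinate to complete $\eta^\pm$ and $\eta$ to probability vectors $\xi^\pm$ and $\nu$. Then $\nu=w_+\xi^++w_-\xi^-$. On probability vectors $F=1-H$, and $m(a_0,a_k)\to0$ as $a_0\to0$. In this limit $F(\xi^\pm)\to1-\tau$, while $F(\nu)\to1-H(\eta)<1-\tau$. For small $a_0$ we conclude that
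$$
\Phi(\nu)\geq w_+\log F(\xi^+)+w_-\log F(\xi^-)>\log F(\nu).
$$
\end{proof}

\end{document}
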